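# Near-Optimal $\ell_1$-Constrained Deep ReLU Networks Can Require Almost Exponentially Many Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to seek a sparse neural network is to bound the $\ell_1$ norm of the weights entering each node. With one hidden layer and $n$ training points, some optimal network then has at most $n$ hidden nodes. We show that for deep ReLU networks this guarantee fails almost as badly as it can, even for approximate solutions. For every $\theta\in(0,1)$ there is a constant $\gamma>0$ and, for all large $n$, a bounded training set in dimension at most $n$ with the following property. Zero loss is attainable, yet every network of any depth with mean squared error at most $\gamma$, and with path norm within a factor $1+\gamma$ of the budget, has at least $\exp(n^{1-\theta})$ nodes. Conversely, $\exp(O(n\log n))$ nodes always suffice. For a fixed number $H$ of hidden layers, a sparsest optimal solution has $\Theta(n^{H+1})$ nonzero weights in the worst case. Finally, in exponentially high dimension and at a prescribed depth, enlarging the budget by a factor $n^{1/4-\theta}$ does not restore polynomial size, whereas a factor $n^2$ always does.

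## 1 Introduction

Frank-Wolfe methods with in-face directions [8] exploit the fact that many regularized problems have good solutions on low-dimensional faces of the feasible region. The model example is $\ell_1$-constrained linear regression on $n$ points, which has an optimal solution with at most $n$ nonzero coefficients in any dimension. Grigas, Lobos and Vermeersch [10] brought these methods to deep learning by placing the incoming weights of each node in an $\ell_1$ ball. We study their formulation with ReLU activations, squared loss, and a constraint at every node:

$$
\min_{w,b}\ L(f_{w,b}):=\frac1n\sum_{i=1}^n\big(f_{w,b}(x_i)-y_i\big)^2
\qquad\text{s.t.}\qquad \|w_v\|_1\le\delta\ \text{ for every non-input node } v. \tag{1}
$$

Here $f_{w,b}:\mathbb R^d\to\mathbb R$ has $H$ hidden layers of arbitrary widths. The biases $b$ are unconstrained, as in the experiments of [10]. The constraints amount to a bound $V:=\delta^{H+1}$ on the path norm of the network [15], and we call $V$ the *budget*.

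The guarantees in [10] concern stationarity for smooth objectives, and the evidence for sparsity is experimental. This leaves a question that comes before the choice of algorithm: does (1) always have a sparse solution that is at least nearly optimal?

We show that it does not. Section 2 first records what in-face steps can always achieve: at most $n$ nonzero weights per node, and hence $O(n^{H+1})$ in total. It also shows that depth $2n$ always suffices. Our main result, Theorem 2.1, gives training sets on which $\exp(n^{1-\theta})$ nodes are necessary. The bound tolerates a constant training error and a constant relative violation of the budget, and it holds for every depth and every pattern of connections. Theorem 2.2 shows that $n^{H+1}$ is the exact worst-case order at each fixed depth. Section 3 treats budgets enlarged by a polynomial factor.

Bounds on the size of optimal networks are usually called representer theorems. For one hidden layer, the linear bound on the number of nodes is classical; see [18, 1]. For deep networks with weight decay, Jacot et al. [11] show that width $n(n+1)$ suffices at every depth and that width $n^2/4$ can be necessary. Related quadratic upper bounds appear in [19, 16], and other deep representer theorems in [17, 3]. The closest work is that of Nakhleh and Nowak [13]. They prove a representer theorem under row-wise $\ell_1$ control of the hidden layers and ask whether its width bound can be improved. Theorem 2.2 determines the optimal width bound for (1), up to a factor depending only on $H$. We know of no published superpolynomial lower bound of this kind, even for exact minimizers.

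Our proofs borrow several ideas. Unfolding a network into a tree, and reading its normalized weights as a random path, follow [6, 2]. The depth reduction is the saddle-point argument for stopping games [5]. Our hard functions are nested truncated sums, like the deep submodular functions of [4]. We bound the variation of a martingale by entropy, as in [14], and we compare indices with binary-search pivots, as in monotonicity testing [7]. Section 3 uses the peeling argument of [9].

**Illustrative consequence: in-face methods.** The training sets of Theorem 2.1 can be interpolated with $n$ hidden nodes if the norm is ignored, by projecting the data onto a generic line. The large size is therefore caused by the $\ell_1$ constraints. A node with $k$ nonzero incoming weights contributes at least $k-1$ to the dimension of the minimal face containing $w$. Suppose $N$ hidden nodes are connected to the output. Summing over the layers above the widest one shows that this face has dimension at least $N/H-1$. On these training sets, then, no face of polynomial dimension contains a point with loss at most $\gamma$, and no choice of in-face directions, step-sizes or pruning rule can produce one. This is a worst-case statement, and it does not conflict with the sparsity observed in [10].

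## 2 The size of $\ell_1$-constrained networks

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\sigma(t)=t_+=\max\{t,0\}$. The $j$th unit vector is $e_j$, and $x^-$ is the coordinatewise minimum of $x$ and $0$. The probability simplex in $\mathbb R^q$ is $\Delta_q$, and its center is $\mathbf u$. The binary entropy function, in bits, is $h_2$.

**Assumptions.** A *network* is a finite directed acyclic graph with $d$ input nodes, one output node, and nonzero edge weights. Each hidden node applies $\sigma$ to an affine combination of its predecessors. The output node returns an affine combination of its predecessors. The *depth* is the largest number of hidden nodes on a path. A network is *feasible* if it has $H$ hidden layers, has edges only between consecutive layers, and satisfies the constraints of (1).

**Path norm.** The following quantity expresses the constraints of (1) without reference to an architecture.

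**Definition 2.1.** The *weight* of a path is the product of its edge weights. The *path mass* $\pi_j$ of input $j$ is the sum of the absolute weights of the paths from $j$ to the output. The *path norm* of the network is $\|f\|_{\rm path}:=\sum_j\pi_j$.

The next lemma is essentially due to [15]. All proofs are in the supplementary materials.

**Lemma 2.1.** *Every feasible network has path norm at most $V$. Conversely, on any bounded set of inputs, a network of depth at most $H$ and path norm at most $V$ agrees with a feasible network.*

The lower bounds should be compared with the following upper bounds. Part (a) is the usual Carathéodory argument.

**Proposition 2.1.** *Fix $n\ge2$ training points.*

*(a) By in-face moves of the weights and changes of the biases, any feasible network can be turned into one with the same predictions and at most $n$ nonzero weights entering each node. The layer at distance $h$ from the output then has at most $n^h$ nodes connected to the output.*

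*(b) Any network can be replaced by one with the same predictions, no larger path norm, depth at most $2n$, and at most $2n^{2n}$ hidden nodes.*

### 2.1 Lower bounds for optimal and near-optimal networks

We now state the main result. Training sets may contain repeated points.

**Theorem 2.1.** *For every $\theta\in(0,1)$ there is $\gamma>0$ such that the following holds for all sufficiently large $n$. There are $d,H,V\le n$ and $n$ training points in $[-1,1]^d\times[-1,1]$ for which problem (1) attains the value $0$, while every network $f$, of any depth, with*

$$
\|f\|_{\rm path}\le(1+\gamma)V\qquad\text{and}\qquad L(f)\le\gamma
$$

*has at least $\exp(n^{1-\theta})$ hidden nodes.*

For exact minimizers, the same construction shows that Proposition 2.1(a) has the right order in every layer at once.

**Theorem 2.2.** *Let $H\ge1$, $n\ge500H$ and $q=\lfloor n/(250H)\rfloor$. There are $d\le n$, a radius $\delta$, and $n$ training points in $[-1,1]^d\times[-1,1]$ for which (1) attains the value $0$ and the following hold.*

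*(a) Every optimal solution of (1) has at least $q^h$ nodes in the layer at distance $h$ from the output, for each $h\in[H]$, and has at least $q^{H+1}$ nonzero weights.*

*(b) Every network of any depth with zero loss and path norm at most $V$ has at least $q^H$ hidden nodes.*

Taking $H=\lfloor n/500\rfloor$ gives $2^{\Omega(n)}$ nodes in part (b).

**The training sets.** Fix $q\ge2$ and $H\ge1$. The inputs are *clocks* $c_h$ for $h\in[H]$, and *symbols* $z_{k,a}$ for $k\in[H+1]$ and $a\in[q]$. For words $u\in[q]^h$, define

$$
\begin{aligned}
F_u&=\min\Big\{1,\ c_H+\sum_{k=1}^H z_{k,u_k}+\frac1q\sum_{a}z_{H+1,a}\Big\} &&(h=H),\\
F_u&=\min\Big\{1,\ c_h+\frac1q\sum_aF_{ua}\Big\} &&(1\le h<H),
\end{aligned}
\qquad f^*=\frac1q\sum_aF_a. \tag{2}
$$

Since $\min\{1,s\}=1-\sigma(1-s)$, this is a network of depth $H$. Its path mass $\mu_j$ is $1$ for a clock and $1/q$ for a symbol. We write $\mathbf c_h$ and $\mathbf z_{k,a}$ for the corresponding unit vectors, and set $\mathbf z_k=\sum_a\mathbf z_{k,a}$.

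Let $E$ be a list of pairs $(h,i)$ with $1\le h<i\le H+1$, in which every index of $[H+1]$ occurs. Each pair generates a *block* of vectors called *tests*. With $S=\{h,i,H\}$, the block contains the following for each $\ell\in S\cap[H]$:

- **(T1)** $\mathbf c_\ell$, and $\mathbf z_{\ell,a}$ for $a\in[q]$;
- **(T2)** $\frac34\mathbf c_\ell+\frac12\mathbf z_{\ell,a}$ and $\mathbf c_\ell+\frac12\mathbf z_{\ell,a}$ for $a\in[q]$;
- **(T3)** $\mathbf c_\ell\pm\frac12(\mathbf z_k-\mathbf c_\ell)$ for $k\in S$;
- **(T4)** $\mathbf c_\ell\pm\frac12(\mathbf z_{k,b}-\frac1q\mathbf c_\ell)$ for $k\in S$ with $k>\ell$, and $b\in[q]$.

Each test $x$ contributes the points $x$, $x^-$ and $0$, together with $\pm e_j$ for every $j$ with $x_j\ne0$. Let $\lambda_j\ge1$ be the number of tests with $x_j\neq0$, counted with multiplicity, and let $\Lambda=\operatorname{diag}(\lambda)$. The training set $\mathcal D(q,H,E)$ contains $(\Lambda^{-1}x,f^*(x))$ for every contributed point $x$, again with multiplicity. The budget is

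$$
V=\sum_j\lambda_j\mu_j,
$$

which is the path norm of $f^*$ in the rescaled inputs. By Lemma 2.1, problem (1) attains the value $0$. The rescaling charges a network for path mass on an input in proportion to the number of tests which that mass can affect.

Each block contributes at most $3(59q+35)\le250q$ points. The quantities $H$, $d$ and $V$ are at most $\sum_j\lambda_j$, which is at most the number of points. The features lie in $[-1,1]$, because $\lambda_j\ge2$ for every clock. The labels do as well, because $\mu^Tx^-=f^*(x^-)\le f^*(x)\le1$.

**From networks to martingales.** A random path from the output of $f^*$ chooses $u_1,\dots,u_H$ one after another, and its last hidden node remembers all of them. The key proposition says that any network that fits the data with little excess norm behaves in approximately the same way.

**Proposition 2.2.** *Let $f$ be any network with at most $N\ge1$ hidden nodes. Let $\mathrm{Err}$ be the sum of its absolute residuals on $\mathcal D(q,H,E)$, plus $(\|f\|_{\rm path}-V)_+$. There are a martingale $Y_t=(Y_t(k))_{k\in[H+1]}\in(\Delta_q)^{H+1}$ on a finite probability space, whose terminal value takes at most $N$ values, and stopping times $\tau_1,\dots,\tau_H$, such that*

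$$
\sum_{(h,i)\in E}\mathbb E\Big[\,\|Y_{\tau_h}(i)-\mathbf u\|_1+\mathbf 1\{i\le H\}\big(1-\|Y_{\tau_i}(i)\|_\infty\big)\Big]\le C_q\,\mathrm{Err}.
$$

*The constant $C_q$ depends only on $q$.*

Thus symbol $i$ is nearly undecided at time $\tau_h$ and nearly decided at time $\tau_i$. A martingale of this kind with $N$ terminal values makes only $O(\log N)$ moves of constant size in expectation. To prove Theorem 2.1, we choose $O(H\log H)$ pairs that force $H^{1-\theta/2}$ such moves even when a small constant fraction of the pairs fail.

## 3 Extension to polynomially enlarged budgets

The bounds of Proposition 2.1 do not depend on $d$. One might hope that a generous enlargement of the budget gives a bound that is polynomial in $n$ and still independent of $d$. A large enough polynomial factor does so.

**Proposition 3.1.** *For any network $f$ and any $n$ points, there is a network with the same predictions, depth at most $3$, $O(n^3)$ nodes and edges, and path norm at most $n^2\|f\|_{\rm path}$.*

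A smaller polynomial factor does not.

**Theorem 3.1.** *There is $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le K\le n^{1/4}$. There are $H\le\sqrt n$, a radius $\delta$, and $n$ training points in $[-1,1]^d\times[0,1]$, with $d=H+2^{H+1}$, for which (1) attains the value $0$. Moreover, every network of depth at most $H$ with $\|f\|_{\rm path}\le KV$ and $L(f)\le10^{-3}$ has edges leaving at least*

$$
\exp\left(\frac{c\sqrt n}{K^2\sqrt{\ln n}}\right)
$$

*distinct inputs.*

Unlike Theorem 2.1, this result restricts the depth and uses exponentially many inputs. We do not know whether a superpolynomial lower bound holds for an arbitrarily large constant $K$ when $d$ is polynomial in $n$.

## References

[1] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[2] A. R. Barron and J. M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

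[3] F. Bartolucci, E. De Vito, L. Rosasco, and S. Vigogna. Neural reproducing kernel Banach spaces and representer theorems for deep networks. arXiv:2403.08750, 2024.

[4] J. Bilmes and W. Bai. Deep submodular functions. arXiv:1701.08939, 2017.

[5] E. B. Dynkin. Game variant of a problem on optimal stopping. *Soviet Math. Dokl.*, 1969.

[6] W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.

[7] F. Ergün, S. Kannan, S. R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *J. Comput. Syst. Sci.*, 2000.

[8] R. M. Freund, P. Grigas, and R. Mazumder. An extended Frank-Wolfe method with "in-face" directions, and its application to low-rank matrix completion. *SIAM J. Optim.*, 2017.

[9] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[10] P. Grigas, A. Lobos, and N. Vermeersch. Stochastic in-face Frank-Wolfe methods for non-convex optimization and sparse neural network training. arXiv:1906.03580, 2019.

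[11] A. Jacot, E. Golikov, C. Hongler, and F. Gabriel. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. *NeurIPS*, 2022.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

[14] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.*, 2013.

[15] B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[16] G. Ongie and R. Parhi. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

[17] R. Parhi and R. D. Nowak. What kinds of functions do deep neural networks learn? Insights from variational spline theory. arXiv:2105.03361, 2021.

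[18] S. Rosset, G. Swirszcz, N. Srebro, and J. Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. *COLT*, 2007.

[19] J. Shenouda, R. Parhi, K. Lee, and R. D. Nowak. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. *JMLR*, 2024.

---

# Supplementary Materials

## A Proofs in Section 2

### A.1 Proof of Lemma 2.1

Let $\nu_v$ be the sum of the absolute weights of the paths from the inputs to $v$. Then $\nu=1$ at the inputs and $\nu_v=\sum_u|w_{vu}|\nu_u$ elsewhere. The first claim follows by induction over the layers.

For the converse, absorb into the biases all nodes that no input reaches. Subdivide each edge that skips layers, using nodes $a\mapsto\sigma(a+b)$ with $b$ so large that they are affine on the given set, and compensate in the next bias. This does not change the path norm. Now use positive homogeneity to multiply the value of each hidden node $v$ in layer $t$ by $\delta^t/\nu_v$. Every hidden node then has incoming norm $\delta$, and the output has incoming norm $\|f\|_{\rm path}/\delta^H\le\delta$. ∎

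### A.2 The tree form of a network

Unfold a network into a tree whose nodes are the paths ending at the output. The root is at the top. Assign to a path of weight $\omega$ the value of its starting node times $\omega$. A leaf then has value $\omega x_j$.

A path starting at a hidden node is called a *gate*, and is said to *copy* that node. If $\Sigma$ is the sum of its children, its value is $\max\{0,\omega b+\Sigma\}$ when $\omega>0$ and $\min\{0,\omega b+\Sigma\}$ when $\omega<0$. After additive constants are moved up to the root, every gate has one of two forms:

- a *floor* $\max\{b_v,\Sigma\}$, when $\omega>0$;
- a *cap* $\min\{b_v,\Sigma\}$, when $\omega<0$.

The root returns a constant plus the sum of its children. Conversely, any such tree is a network whose path norm is the sum of its absolute leaf weights.

The root value is nondecreasing and $1$-Lipschitz in each leaf value. In particular,

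$$
|f(x)-f(x')|\le\sum_j\pi_j|x_j-x_j'|. \tag{3}
$$

### A.3 Proof of Proposition 2.1

(a) Suppose that $w_v$ has more than $n$ nonzero entries. Let $a_u\in\mathbb R^n$ be the values of predecessor $u$ on the data. The conditions

$$
\sum_ud_ua_u\in\mathbb R\mathbf 1,\qquad \operatorname{sgn}(w_v)^Td=0
$$

amount to $n$ homogeneous linear equations. They therefore have a nonzero solution $d$ supported within the support of $w_v$. Move along $d$ until an entry vanishes, adjusting the bias of $v$ as needed. This is an in-face move that preserves all node values on the data. Repeating it proves (a).

(b) In the tree form, say that a gate *clips* at $x_i$ if its value there differs from the sum of its children. Mark a gate if, for some $i$, it clips at $x_i$ and no proper ancestor of the same type (floor or cap) clips at $x_i$. Each branch contains at most $2n$ marked gates. Replace all unmarked gates by plain sums.

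Fix $i$. We claim that the value at $x_i$ does not decrease at any node $v$ that has no floor clipping at $x_i$ strictly above it. If $v$ is itself such a floor, it is marked, so its new value is at least $b_v$, its old value. Otherwise, induction applies to its children and gives $\Sigma^{\rm new}\ge\Sigma^{\rm old}$. A floor then has new value at least $\Sigma^{\rm new}$ and old value $\Sigma^{\rm old}$. A cap has new value at least $\min\{b_v,\Sigma^{\rm new}\}$. This proves the claim.

By symmetry, the root value does not increase either. The predictions are thus unchanged and the depth is at most $2n$. Lemma 2.1 and part (a) now give at most $\sum_{h\le2n}n^h\le2n^{2n}$ hidden nodes. ∎

## B Proofs in Section 2.1

### B.1 Useful lemmas

We regard $f$ as a function of the unscaled point $x$ and take path masses in these coordinates. The path norm that is compared with $V$ is then $\sum_j\lambda_j\pi_j$. Set

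$$
\operatorname{res}(x)=|f(x)-f^*(x)|,\qquad R_j=\operatorname{res}(e_j)+\operatorname{res}(-e_j),\qquad s_j=2(\pi_j-\mu_j)+R_j.
$$

For a test $x$, let $\eta(x)$ be the sum of the residuals at the points it contributes, plus $\sum_{j:x_j\ne0}s_j$. By the definition of $\lambda_j$,

$$
\sum_{\text{tests }x}\eta(x)\le2\,\mathrm{Err}. \tag{4}
$$

Define the *overflow* of $f^*$ by $O^*(x)=\mu^Tx-f^*(x)$. It vanishes at $\pm e_j$ and at every $x\le0$, because no truncation in (2) acts there.

At a test with index $\ell$, only the truncations at words of length $\ell$ can act. Longer words receive at most $1$ from the symbols, and shorter words average numbers that are at most $1$. At words of length $\ell$, the argument of the truncation is at most $1$ for (T1) and exactly $1$ for (T3) and (T4). For (T2), it exceeds $1$ only when $u_\ell=a$. Hence

$$
O^*=\frac1{4q}\ \text{ and }\ \frac1{2q}\ \text{ at the two tests (T2), respectively},\qquad O^*=0\ \text{ at all other tests}. \tag{5}
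$$

The first lemma reduces an arbitrary network to a tree with positive weights and caps only. In such a tree, let $m_v\in\mathbb R_+^d$ record the total weight of the leaves of each input below $v$. Write $m_v(x)=m_v^Tx$, and let $m$ be the vector at the root. An *antichain* is a set of nodes none of which lies below another.

**Lemma B.1.** *We have $s_j\ge0$ for all $j$. There is a tree with positive leaf weights, whose gates are caps $\min\{\beta_v,\cdot\}$ with $\beta_v>0$ inherited from the tree form of $f$, with the following properties.*

*(a) Up to a positive factor, $m_v$ depends only on the hidden node copied by the cap $v$.*

*(b) Let*

$$
O(x)=\max_{\mathcal C}\sum_{v\in\mathcal C}\big(m_v(x)-\beta_v\big), \tag{6}
$$

*where $\mathcal C$ ranges over antichains of caps, including the empty one. For an absolute constant $C$, every test $x$ satisfies $|O(x)-O^*(x)|\le C\eta(x)$, and $|m(e_j)-\mu_j|\le C\eta(x)$ whenever $x_j\ne0$.*

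*Proof.* Call a gate *active* if the node it copies has positive pre-activation at $0$. Call a leaf *regular* if its weight is positive and all gates above it are active. Let $\iota_j$ be the total absolute weight of the irregular leaves of input $j$.

Move from $0$ to $e_j$. By monotonicity, holding the negative leaves at $0$ can only increase the resulting value. Once they are held, an inactive cap remains constant, since the sum of its children starts at or above its threshold and cannot decrease. Hence $f(e_j)-f(0)$ is at most $\pi_j$ minus the absolute weight of the leaves of $j$ that are negative or lie below an inactive cap. The same bound holds for $f(0)-f(-e_j)$, with floors in place of caps. Adding the two bounds gives

$$
0\le\iota_j\le2\pi_j-f(e_j)+f(-e_j)\le s_j.
$$

Hold all irregular leaves at $0$, remove the gates with no regular leaf below them, and subtract from each node its value at $0$. The remaining gates have the form $\max\{-\beta_v,\cdot\}$ or $\min\{\beta_v,\cdot\}$ with $\beta_v>0$. The resulting function $g$ satisfies

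$$
|f(x)-f(0)-g(x)|\le\sum_js_j|x_j|,\qquad |m(e_j)-\mu_j|=|\pi_j-\iota_j-\mu_j|\le\tfrac12(s_j+R_j). \tag{7}
$$

A remaining cap has $\omega<0$, and all gates above it are active. A leaf below it is therefore regular exactly when the path from the input to the copied node has negative weight and all its hidden nodes have positive pre-activation at $0$. This proves (a).

Now replace the floors by plain sums. This gives the required tree; denote its node values by $g^\circ_v$. We claim that

$$
0\le g_v(x)-g^\circ_v(x)\le g_v(x^-)-m_v(x^-). \tag{8}
$$

The left inequality follows from monotonicity. For the right one, note that no cap clips at $x^-$, so $g_v^\circ(x)\ge g_v^\circ(x^-)=m_v(x^-)$. The inequality is trivial at leaves and is preserved by sums. It is preserved by caps because they are nondecreasing and $1$-Lipschitz. At a floor, let $\Sigma$ and $\Sigma^\circ$ be the sums of the children in the two trees. Then

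$$
\begin{aligned}
g_v(x)-g_v^\circ(x)&=\max\{-\beta_v-\Sigma^\circ(x),\ \Sigma(x)-\Sigma^\circ(x)\}\\
&\le\max\{-\beta_v,\ \Sigma(x^-)\}-m_v(x^-),
\end{aligned}
$$

which proves (8).

The quantity $O_v=m_v(x)-g_v^\circ(x)$ vanishes at leaves and is additive at sums. At a cap it satisfies $O_v=\max\{m_v(x)-\beta_v,\sum_uO_u\}$, where $u$ ranges over the children. At the root it therefore equals (6).

Using (8) and $f^*(x^-)=\mu^Tx^-$, we obtain

$$
|O(x)-O^*(x)|\le\sum_{x'\in(x,\,x^-)}\Big(|g(x')-f^*(x')|+|(m-\mu)^Tx'|\Big).
$$

Since $\|x\|_\infty\le3/2$ for every test and $f^*(0)=0$, part (b) follows from (7). ∎

For each $\ell\in[H]$ and $a\in[q]$, fix an antichain $\mathcal C_{\ell,a}$ that attains (6) at $\frac34\mathbf c_\ell+\frac12\mathbf z_{\ell,a}$. These choices do not depend on a block.

In the next two lemmas, fix a block with index set $S$, and let $\eta$ be the sum of $\eta(x)$ over its tests. We write $\alpha\approx\alpha'$ for $|\alpha-\alpha'|\le C_q\eta$. We write "$\alpha_v\approx\alpha'_v$ on $\mathcal C$" for $\sum_{v\in\mathcal C}|\alpha_v-\alpha_v'|\le C_q\eta$. The constant $C_q$ may change from line to line, but depends only on $q$.

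**Lemma B.2.** *Let $\ell\in S\cap[H]$, $k\in S$ and $a,b\in[q]$. Then $\sum_{v\in\mathcal C_{\ell,a}}\beta_v\approx1/q$, and on $\mathcal C_{\ell,a}$ we have*

$$
m_v(\mathbf z_k)\approx\beta_v,\qquad m_v(\mathbf z_{\ell,b})\approx\mathbf 1\{b=a\}\beta_v,\qquad m_v(\mathbf z_{k,b})\approx\beta_v/q\ \ \text{ if }k>\ell.
$$

*Proof.* All sums are over $\mathcal C_{\ell,a}$. A subset of an antichain is an antichain, so every test $x$ of the block satisfies

$$
\sum_v\big(m_v(x)-\beta_v\big)_+\le O(x)\le O^*(x)+C\eta. \tag{9}
$$

Put $A_v=m_v(\mathbf c_\ell)-\beta_v$ and $A'_v=m_v(\mathbf z_{\ell,a})-\beta_v$. By (5) and (9), the tests (T1) give $\sum(A_v)_+\approx0$ and $\sum(A'_v)_+\approx0$. The tests (T2) and the choice of $\mathcal C_{\ell,a}$ give

$$
\sum_v\Big[\frac{A_v+A_v'}2+\frac{m_v(\mathbf c_\ell)}4\Big]\approx\frac1{4q},\qquad
\sum_v\Big[\frac{A_v+A_v'}2+\frac{m_v(\mathbf c_\ell)}2\Big]\le\frac1{2q}+C\eta.
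$$

Twice the first relation minus the second yields $\sum(A_v+A'_v)\ge-C_q\eta$. Thus $A_v\approx0$ and $A'_v\approx0$ on $\mathcal C_{\ell,a}$. The first relation now gives $\sum\beta_v\approx1/q$.

The tests (T3) and (T4) have the form $\mathbf c_\ell\pm p/2$, and their overflow $O^*$ is zero. We have

$$
\tfrac12|m_v(p)|\le\big(A_v+\tfrac12m_v(p)\big)_++\big(A_v-\tfrac12m_v(p)\big)_++|A_v|.
$$

By (9), $m_v(p)\approx0$ on $\mathcal C_{\ell,a}$. This gives the first and third relations of the lemma. The second follows from $A'_v\approx0$, from $m_v(\mathbf z_\ell)\approx\beta_v$, and from the nonnegativity of the masses. ∎

Let $\mathcal B$ be the antichain of topmost nodes of $\bigcup_a\mathcal C_{H,a}$, and let $Z=\sum_{v\in\mathcal B}\beta_v$. If $\mathcal B$ is nonempty, draw $W\in\mathcal B$ with probability $\beta_W/Z$. Define $p_W\in(\Delta_q)^{H+1}$ by

$$
p_W(k,b)=m_W(\mathbf z_{k,b})/m_W(\mathbf z_k),
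$$

with $p_W(k)=\mathbf u$ when the denominator vanishes. Write $W\preceq v$ if $W$ equals $v$ or lies below it. Set

$$
P_v=\mathbb P(W\preceq v),\qquad Y_v=\mathbb E[\,p_W\mid W\preceq v\,],
$$

where $Y_v$ is an arbitrary point of $(\Delta_q)^{H+1}$ if $P_v=0$. These objects do not depend on the block.

**Lemma B.3.** *We have $Z\approx1$. If $\mathcal B$ is nonempty, then for $k\in S$ and $b\in[q]$,*

$$
P_vY_v(k,b)\approx m_v(\mathbf z_{k,b}) \tag{10}
$$

*on every antichain that has no node strictly below a node of $\mathcal B$, and also on every $\mathcal C_{\ell,a}$ with $\ell\in S\cap[H]$.*

*Proof.* Let $(\ell,a)\ne(H,a')$, and let $\mathcal C'$ consist of the nodes of $\mathcal C_{\ell,a}$ that lie at or below a node of $\mathcal C_{H,a'}$. Choose $b'\ne a'$, taking $b'=a$ if $\ell=H$. By Lemma B.2, on $\mathcal C'$ we have $m_v(\mathbf z_{H,b'})\approx\beta_v/q$ if $\ell<H$, and $m_v(\mathbf z_{H,b'})\approx\beta_v$ if $\ell=H$. Since $\mathcal C'$ is an antichain,

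$$
\sum_{v\in\mathcal C'}m_v(\mathbf z_{H,b'})\le\sum_{v\in\mathcal C_{H,a'}}m_v(\mathbf z_{H,b'})\approx0.
$$

It follows that

$$
\sum_{v\in\mathcal C'}\beta_v\approx0. \tag{11}
$$

For $\ell=H$, this shows that discarding the repeated and non-topmost nodes of the sets $\mathcal C_{H,a}$ changes their total $\beta$ by at most $C_q\eta$. Hence $Z\approx q\cdot(1/q)=1$.

On $\mathcal B$ we now have $m_v(\mathbf z_k)\approx\beta_v\approx P_v$. Multiplying by $p_v(k,b)$ gives (10) on $\mathcal B$. The leaves of the inputs $z_{k,1},\dots,z_{k,q}$ that lie below no node of $\mathcal B$ have total weight

$$
m(\mathbf z_k)-\sum_{v\in\mathcal B}m_v(\mathbf z_k)\approx1-Z\approx0.
$$

Suppose that $v$ is not strictly below a node of $\mathcal B$. Its leaves are then those of the nodes of $\mathcal B$ at or below it, together with some leaves that lie below no node of $\mathcal B$. Summing the two preceding estimates proves (10) on any antichain of such nodes.

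Finally, consider the nodes of $\mathcal C_{\ell,a}$ that do lie strictly below a node of $\mathcal B$. They have $P_v=0$, and their total $m_v(\mathbf z_k)$ is at most $C_q\eta$ by (11) and Lemma B.2. So (10) holds on all of $\mathcal C_{\ell,a}$. ∎

### B.2 Proof of Proposition 2.2

If $\mathcal B$ is empty, then $Z\approx1$ gives $C_q\eta\ge1$ for every block. By (4), a constant martingale then suffices.

Otherwise, let $v_0,v_1,\dots$ be the path from the root to $W$, held constant after it reaches $W$. Then $Y_t:=Y_{v_t}$ is a martingale in the filtration of this path, with terminal value $p_W$. By Lemma B.1(a), $p_W$ takes at most $N$ values. Let $\tau_\ell$ be the first time the path meets $\mathcal B\cup\bigcup_a\mathcal C_{\ell,a}$.

Fix the block of $(h,i)$ and an index $\ell\in S\cap[H]$. Summing (10) over $b$ and using Lemma B.2 gives $P_v\approx\beta_v$ on $\mathcal C_{\ell,a}$. Consequently,

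$$
\sum_{v\in\mathcal C_{\ell,a}}P_vY_v(\ell,a)\approx\sum_{v\in\mathcal C_{\ell,a}}P_v\approx\frac1q,\qquad
\sum_{v\in\mathcal C_{h,a}}P_v\,\|Y_v(i)-\mathbf u\|_1\approx0. \tag{12}
$$

Since $\sum_ap_W(\ell,a)=1$, the probability that the path meets $\bigcup_a\mathcal C_{\ell,a}$ is at least

$$
\sum_a\mathbb E\big[p_W(\ell,a)\,\mathbf 1\{\text{the path meets }\mathcal C_{\ell,a}\}\big]=\sum_a\sum_{v\in\mathcal C_{\ell,a}}P_vY_v(\ell,a)\approx1.
$$

On that event, $v_{\tau_\ell}$ belongs to some $\mathcal C_{\ell,a}$. So (12) yields

$$
\mathbb E\big[1-\|Y_{\tau_\ell}(\ell)\|_\infty\big]\le C_q\eta\quad(\ell\in S\cap[H]),\qquad \mathbb E\,\|Y_{\tau_h}(i)-\mathbf u\|_1\le C_q\eta. \tag{13}
$$

Sum over the blocks and apply (4). ∎

### B.3 Proof of Theorem 2.1

**Choice of pairs.** Take $q=2$. Let $r$ be the largest integer with $500r2^r\le n$, and set $H=2^r$. Then $n\le2000rH$.

For $h\in[H]$ and $s\in[r]$, let $p_s(h)$ be the last element of the left half of the dyadic interval of length $2^s$ that contains $h$. For every $(h,s)$ with $h\ne p_s(h)$, put these two indices into $E$ in increasing order. Add the pair $(H,H+1)$. Every index occurs and $|E|\le rH$, so $\mathcal D(2,H,E)$ has at most $n$ points. Pad it with copies of $(0,0)$.

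Let $f$ satisfy the two hypotheses, with $\gamma\le1$, and have at most $N\ge1$ hidden nodes. By Cauchy–Schwarz,

$$
\mathrm{Err}\le n\sqrt\gamma+\gamma V\le4000\,rH\sqrt\gamma.
$$

Take $Y_t$ and $\tau_h$ from Proposition 2.2.

**The martingale makes few moves.** Let $\varsigma_0=0$, and let $\varsigma_{j+1}$ be the first $t>\varsigma_j$ with $\|Y_t-Y_{\varsigma_j}\|_\infty\ge1/10$. Let $J$ be the number of indices $j\ge1$ for which $\varsigma_j$ exists.

Let $Q_t$ be the conditional law of the terminal value at time $t$. The coordinates of $Y$ lie in $[0,1]$, so $\|Y_t-Y_{t'}\|_\infty$ is at most the total variation distance between $Q_t$ and $Q_{t'}$. By Pinsker's inequality, $\mathrm{KL}(Q_{\varsigma_{j+1}}\|Q_{\varsigma_j})\ge1/50$ whenever $\varsigma_{j+1}$ exists.

Replace the nonexistent $\varsigma_j$ by the terminal time. The expectation of each divergence equals the expected decrease in the entropy of $Q$ between the two times. These decreases sum to at most $\ln N$. Hence

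$$
\mathbb EJ\le50\ln N. \tag{14}
$$

**Most pairs are separated by a move.** Let $\kappa(h)\in\{0,\dots,J\}$ be the number of moves made up to and including time $\tau_h$. Fix $(h,i)\in E$ with $i\le H$, and put $y_t=Y_t(i,1)$. Consider the event

$$
|y_{\tau_h}-\tfrac12|\le\tfrac1{10}\qquad\text{and}\qquad \min\{y_t,1-y_t\}\le\tfrac1{10}\ \text{ for all }t\ge\tau_i.
$$

On this event, $\tau_h<\tau_i$ and $|y_{\tau_h}-y_{\tau_i}|\ge3/10$. This forces $\kappa(h)<\kappa(i)$, since two times with the same number of moves have values within $2/10$ of each other.

The process $\min\{y_t,1-y_t\}$ is a nonnegative supermartingale. By Markov's inequality and the maximal inequality, the event fails with probability at most ten times the $(h,i)$ term in Proposition 2.2. Therefore, for an absolute constant $C$,

$$
\frac1{rH}\sum_{(h,i)\in E,\ i\le H}\mathbb P\big(\kappa(h)\ge\kappa(i)\big)\le C\sqrt\gamma. \tag{15}
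$$

**Many moves are needed.** Choose $\gamma$ so that $C\sqrt\gamma\le1/2$ and $h_2(C\sqrt\gamma)\le\theta/2$. Let $\xi$ denote the outcome of the underlying probability space, which determines the function $\kappa$. Draw $I$ uniformly from $[H]$, independently of $\xi$.

Suppose we know $\xi$, $\kappa(I)$, and the dyadic interval of length $2^s$ that contains $I$. Guess that $I$ lies in its left half exactly when $\kappa(I)\le\kappa(p_s(I))$. The guess is correct if $I=p_s(I)$, or if the corresponding pair $(h,i)$ satisfies $\kappa(h)<\kappa(i)$. By (15), the error probability averaged over $s$ is at most $C\sqrt\gamma$.

Write $\operatorname{Ent}$ for entropy in bits. The chain rule over the $r$ binary digits of $I-1$, Fano's inequality, and the concavity of $h_2$ give

$$
\operatorname{Ent}(I\mid\kappa(I),\xi)\le r\,h_2(C\sqrt\gamma)\le r\theta/2.
$$

Hence

$$
r=\operatorname{Ent}(I\mid\xi)\le\operatorname{Ent}(\kappa(I)\mid\xi)+r\theta/2\le\mathbb E\log_2(1+J)+r\theta/2.
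$$

By Jensen's inequality and (14), $1+50\ln N\ge H^{1-\theta/2}$. Since $H\ge n/(2000\log_2n)$, we conclude that $\ln N\ge n^{1-\theta}$ for all large $n$. ∎

### B.4 Proof of Theorem 2.2

Take $E=\{(h,h+1):h\in[H]\}$. The set $\mathcal D(q,H,E)$ has at most $250qH\le n$ points; pad it with copies of $(0,0)$. Let $f$ have zero loss and path norm at most $V$. By (4), every block has $\eta=0$, so all the relations $\approx$ above are equalities.

Every $k\in[H+1]$ belongs to the index set of some block. Applying (10) to a single node $v$ with $P_v>0$ gives

$$
Y_v(k,b)=m_v(\mathbf z_{k,b})/m_v(\mathbf z_k)\qquad\text{for all }k\text{ and }b. \tag{16}
$$

In particular $Y_0(1)=\mathbf u$. By Lemma B.1(a), the value $Y_v$ at a cap depends only on the hidden node it copies.

By (13), for every $h\in[H]$ the vector $Y_{\tau_h}(h)$ is a vertex $e_{X_h}$ of $\Delta_q$, and $Y_{\tau_h}(h+1)=\mathbf u$. A martingale in a simplex stays at a vertex once it reaches one. Hence $\tau_1<\dots<\tau_H$, and $Y_{\tau_h}$ determines $X_1,\dots,X_h$.

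The martingale property shows that $X_1$ is uniform, and that for $h<H$ the symbol $X_{h+1}$ is uniform given the path up to $\tau_h$. Thus $(X_1,\dots,X_h)$ is uniform on $[q]^h$. The caps $v_{\tau_h}$ therefore copy at least $q^h$ distinct hidden nodes. Taking $h=H$ proves (b).

If $f$ is feasible, a branch of its tree contains at most $H$ gates. So $v_{\tau_h}$ copies a node at distance exactly $h$ from the output, which gives the bounds on the layers. For $h=H$ these nodes lie in the first hidden layer. By (16), each of them has $m_v(\mathbf z_{H+1,b})>0$ for all $b$, and so has at least $q$ incoming edges. This proves (a). ∎

## C Proofs in Section 3

### C.1 Proof of Proposition 3.1

By Carathéodory's theorem, there is $\pi'\ge0$ with at most $\binom n2+1$ nonzero entries and $\sum_j\pi'_j=\sum_j\pi_j$, such that

$$
\rho(x,x')=\sum_j\pi'_j|x_j-x'_j|
$$

agrees with the right side of (3) on all pairs of data points. Order the points so that the values $t_i=f(x_i)$ are nondecreasing, and let $g_k=t_{k+1}-t_k$. Define

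$$
\tilde f(x)=t_1+\sum_{k=1}^{n-1}\min\Big\{g_k,\ \sum_{i>k}\sigma\big(g_k-\rho(x,x_i)\big)\Big\}.
$$

At $x_l$ with $l>k$, the $k$th term equals $g_k$, because of the summand $i=l$. At $x_l$ with $l\le k$, it vanishes, because $\rho(x_l,x_i)\ge t_i-t_l\ge g_k$ for all $i>k$. Hence $\tilde f(x_l)=t_l$.

Each function $\rho(\cdot,x_i)$ has one hidden layer, $O(n^2)$ nodes, and path norm $2\|f\|_{\rm path}$. So $\tilde f$ has depth $3$ and path norm at most $2\binom n2\|f\|_{\rm path}$.

To obtain $O(n^3)$ edges as well as nodes, apply Carathéodory's theorem once more for each $i$. This replaces $\rho(\cdot,x_i)$ by a sum of the same form over at most $n+1$ coordinates, with the same total weight and the same values on the data. Each of the $O(n^2)$ second-layer nodes then has $O(n)$ incoming edges. ∎

### C.2 Proof of Theorem 3.1

We need a uniform convergence bound that allows free biases. It uses the contraction inequality [12, eq. (4.20)]. If $\phi$ is $1$-Lipschitz with $\phi(0)=0$, $G$ is convex and increasing, $T\subset\mathbb R^M$ is bounded, and the $\varepsilon_i$ are independent uniform signs, then

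$$
\mathbb E\,G\Big(\sup_{t\in T}\sum_i\varepsilon_i\phi(t_i)\Big)\le\mathbb E\,G\Big(\sup_{t\in T}\sum_i\varepsilon_it_i\Big).
$$

**Lemma C.1.** *For every finitely supported distribution $P$ on $[-1,1]^D$ and every $M$, there are points $\zeta_1,\dots,\zeta_M$ in its support such that every network of depth at most $H$ and path norm at most $1$ satisfies*

$$
\Big|\frac1M\sum_if(\zeta_i)-\mathbb E_Pf\Big|\le2\sqrt{\frac{2\big(H\ln(4HM+2)+\ln 2D\big)}M}+\frac2M.
$$

*Proof.* Let $\phi_b(t)=\sigma(t+b)-\sigma(b)$. Let $\mathcal G_0$ be the convex hull of the signed coordinate functions. Let $\mathcal G_l$ be the convex hull of the functions $\pm\phi_b\circ g$ with $g\in\mathcal G_{l-1}$ and $b\in[-1,1]$.

By Lemma 2.1 with $\delta=1$, we have $f-f(0)\in\mathcal G_H$. Values $|b|>1$ are not needed, because all arguments lie in $[-1,1]$. Since $|\phi_b-\phi_{b'}|\le|b-b'|$, restricting $b$ to multiples of $1/(HM)$ changes a function in $\mathcal G_H$ by at most $1/M$.

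For the restricted class, each layer offers $4HM+2$ choices of $\pm\phi_b$. Bound the maximum over these choices by their sum, and apply the contraction inequality layer by layer. For any sample and any $\alpha>0$, this gives

$$
\mathbb E_\varepsilon\exp\Big(\alpha\sup_g\sum_i\varepsilon_ig(\zeta_i)\Big)\le(4HM+2)^H\cdot2D\cdot e^{\alpha^2M/2}.
$$

Jensen's inequality, optimization over $\alpha$, and symmetrization bound the expected uniform deviation of an i.i.d. sample by the stated quantity. Some sample does at least as well as the expectation. ∎

**The training set.** Let $H=\lfloor c_1\sqrt{n/\ln n}/K\rfloor$ and $M=\lfloor n/(2H)\rfloor$, where $c_1$ is a small absolute constant. Use clocks $c_h$ and one input $z_u$ for each $u\in\{0,1\}^{H+1}$. Define $f^*$ as in (2) over the alphabet $\{0,1\}$, except that for $|u|=H$ we set

$$
F_u=\min\{1,\ c_H+(z_{u0}+z_{u1})/2\}.
$$

The features are $(c,z/H)$. In these features $f^*$ has path norm $V:=2H$.

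For $h\in[H]$ and $s\in\{+1,-1\}$, define a distribution $P_{h,s}$ as follows. Set $c=e_h$, and draw independent uniform signs $\chi_u$ for $u\in\{0,1\}^h$. All inputs whose index begins with $u0$ equal $\chi_u$, and all those whose index begins with $u1$ equal $s\chi_u$. Only the truncations at level $h$ act, and

$$
\mathbb E_{P_{h,-}}f^*=1,\qquad\mathbb E_{P_{h,+}}f^*=\tfrac12.
$$

For each $(h,s)$, choose $M$ points by Lemma C.1 with $D=2^{H+1}$, and label them by $f^*$. Pad these $2HM\ge n/2$ points with copies of $(0,0)$. By Lemma 2.1, problem (1) attains the value $0$.

**A good fit distinguishes the distributions.** Let $f$ satisfy the hypotheses. With the clocks fixed, it is a network in $z$ of depth at most $H$ and path norm at most $KV/H=2K$. The same is true of $f^*$. For both functions, each empirical mean differs from its expectation by at most $CKH\sqrt{\ln n/n}$. This is at most $0.02$ when $c_1$ is small enough.

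The mean absolute residual on the $2HM$ points is at most $\sqrt{2\cdot10^{-3}}<0.045$. Hence

$$
\frac1H\sum_{h=1}^H\big(\mathbb E_{P_{h,-}}f-\mathbb E_{P_{h,+}}f\big)\ge\frac12-4(0.02)-2(0.045)>\frac14. \tag{17}
$$

**A network with few inputs cannot.** Let $\pi(u)$ be the total path mass, in the coordinates $z$, of the inputs whose index begins with $u$. Let $N$ be the number of these inputs with positive mass. By (17), $N\ge1$.

For each $u$ of length $h$, negate the inputs in whichever of the groups $u0$ and $u1$ has smaller mass. This maps $P_{h,+}$ to $P_{h,-}$. By (3),

$$
\big|\mathbb E_{P_{h,-}}f-\mathbb E_{P_{h,+}}f\big|\le\sum_{|u|=h}2\min\{\pi(u0),\pi(u1)\}\le\sum_{|u|=h,\ \pi(u)>0}\pi(u)\,h_2\!\left(\frac{\pi(u0)}{\pi(u)}\right).
$$

By the chain rule, the sum of the right side over $h$ is at most the total mass times the entropy of the normalized masses. This is at most $2K\log_2N$. With (17), we obtain $\log_2N\ge H/(8K)$, which is the claimed bound. ∎
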